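# Sharp Convergence Rates for MERIT with Momentum, Element-wise Ratios and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust ratios are a standard tool of large-batch training, and MERIT (Luo et al., 2025) computes them from max norms of rows, columns and layers. Its convergence theorem, however, treats a reduced method with no momentum, element-wise ratio, clipping or weight decay. When the second moment has memory, that theorem needs $\delta^{-4}$ steps and $\delta^{-8}$ samples to certify gradient norm $\delta$. We analyze the complete optimizer without assuming bounded gradients and lower these costs to $\delta^{-2}$ steps and $\delta^{-4}$ samples. Without weight decay, the same sample cost is attainable with batches as small as one. We then study weights that reach the box $\|w\|_\infty\le1/\lambda$ induced by weight decay. For constant learning rates, exact gradients and a small stabilizer, the worst-case rate is $\Theta(T^{-1/2})$ if $\beta_1=\beta_2=0$ and $\Theta(T^{-2/5})$ if $\beta_1=\beta_2>0$. If $\beta_1\ne\beta_2$, no vanishing worst-case bound exists.

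## 1 Introduction

Large batches shorten training only if the optimizer turns more accurate gradients into fewer steps. MERIT pursues this goal by rescaling the Adam direction with max-norm trust ratios, and Luo et al. (2025) report that it tolerates larger batches than AdamW and LAMB on language models.

The supporting theory covers much less than the experiments. It sets $\beta_1=\lambda=0$, retains only the layer ratio, bounds every stochastic gradient, and ties the batch size to the number of steps. Its printed dependence on dimension is also incorrect (Section 3.2).

The difficulty is that a trust ratio can be arbitrarily large and depends on the current sample. Weight decay makes this worse. Near the boundary of the box, the Adam direction almost cancels the decay term, and the ratio magnifies the small remainder into a full step.

Theorem 1 handles both effects and gives rates for the complete optimizer. Theorem 2 shows that the second effect is real: the magnified remainder can drive a periodic orbit on a smooth objective with exact gradients. These orbits explain both the exponent $2/5$ and the need for equal momentum parameters.

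## 2 Related Work

### 2.1 Large-batch Training

The closest results are the theorem of Luo et al. (2025) and the LAMB analysis of You et al. (2020) on which it is modeled. Both take $\beta_1=\lambda=0$. Lou and You (2026) study trust ratios for orthogonalized updates. Bernstein et al. (2018) proved a large-batch $\ell_1$ rate for signSGD, and we reuse their observation that a wrong sign forces the gradient to be smaller than its error. Tao et al. (2026) determined the rate of signSGD under $\ell_\infty$-smoothness. Cutkosky and Mehta (2020) removed large batches from normalized SGD through a momentum estimate that we also use. For Euclidean smooth problems, the sample exponent $4$ is optimal (Arjevani et al., 2023). None of these results covers the complete MERIT update.

### 2.2 Weight Decay and the Max Norm

Xie and Li (2024) showed that if full-batch AdamW with $\beta_1\le\beta_2$ converges, its limit is a KKT point over the box. They also showed that its limit can lie outside the box when $\beta_1>\beta_2$. Li et al. (2025) obtained a $T^{-1/4}$ rate for AdamW, with a noise-dependent stabilizer and a weight decay that shrinks with $T$. Pethick et al. (2025) gave constrained rates for Frank–Wolfe-type updates. These methods do not normalize after adding the decay term. We know of no earlier KKT rate for MERIT or LAMB.

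Our proofs use the interpretation of $v-m^2$ as a variance (Balles and Hennig, 2018; Orvieto and Gower, 2025). Periodic gradient sequences as counterexamples for Adam go back to Reddi et al. (2018).

## 3 Preliminaries

### 3.1 Trust Ratio in MERIT

The parameter $w\in\mathbb R^d$ is divided into matrices called layers. Given $m_0=v_0=0$, a stabilizer $\epsilon>0$ and gradient estimates $g_t$, MERIT forms, entry by entry,

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
$$

$$
u_t=\frac{m_t}{\sqrt{v_t}+\epsilon},\qquad z_t=u_t+\lambda w_t .
$$

The trust ratio $s_{t,j}$ is the largest value of $\|w_{t,J}\|_\infty/\|z_{t,J}\|_\infty$, where $J$ is the row, the column or the layer containing entry $j$. The update is

$$
w_{t+1}=w_t-\eta D_t,\qquad D_{t,j}=\operatorname{sign}(z_{t,j})\min\{1,s_{t,j}|z_{t,j}|\},
$$

with $D_{t,j}=0$ if $z_{t,j}=0$. The reduced method MERIT-W uses only the layer ratio and does not clip.

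### 3.2 The Existing Guarantee

Luo et al. consider MERIT-W with $\beta_1=\lambda=0$ and batch size $T$. They assume $h$ equal layers with smoothness constants $L_i$, gradient entries bounded by $G_\infty$, and layer max norms in $[\alpha_l,\alpha_u]$. Let $\Delta$ be the initial gap and $\sigma$ the vector of coordinate-wise noise levels. With $\eta^2=2\Delta/(\alpha_u^2dT\sum_iL_i)$ and $\beta_2>0$, they state for a uniformly random iterate that

$$
\mathbb E\|\nabla f\|_2^2=O\left(G_\infty\sqrt{\frac{\log d}{h(1-\beta_2)}}\left[\sqrt{\frac{\Delta\sum_iL_i}{T}}+\frac{\|\sigma\|_1}{\sqrt{Td}}\right]\right).
$$

For $\beta_2=0$ and no noise, their statement is $(\mathbb E\|\nabla f\|_1)^2/\log d=O(\Delta\sum_iL_i/(hT))$.

Neither bound holds with dimension-free constants. Take one layer, $d=4T$, exact gradients and $w_1=(1,0,\dots,0)$. Let $f$ depend only on the first entry $x$, with derivative $x-2$ clipped to $[-1,1]$. With $[\alpha_l,\alpha_u]=[1,2]$, the prescribed learning rate is $1/(4T)$. Thus $x$ stays in $[1,3/2]$ and every gradient has norm at least $1/2$. This contradicts both bounds as $T\to\infty$.

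The statement omits a factor $\sqrt d$ present at the end of its proof, and the proof replaces $\log(d/h)$ by $(\log d)/h$. Undoing these two steps gives our benchmark for fixed $\beta_2>0$:

$$
\mathbb E\|\nabla f\|_2^2=O\left(G_\infty\sqrt{\frac{\log d}{T}}\left[\sqrt{\Delta d\textstyle\sum_iL_i}+\|\sigma\|_1\right]\right). \tag{1}
$$

## 4 Algorithm

### 4.1 Effect of the Element-wise Ratio

Let $\alpha_t$ be the minimum of $1$ and all layer max norms of $w_1,\dots,w_t$. Since $s_{t,j}$ is at least the layer ratio, every entry with $z_{t,j}\ne0$ satisfies

$$
\operatorname{sign}D_{t,j}=\operatorname{sign}z_{t,j},\qquad \alpha_t\frac{|z_{t,j}|}{\|z_t\|_\infty}\le|D_{t,j}|\le1. \tag{2}
$$

Our upper bounds use no other property of the ratios. They keep $\alpha_t$ inside the expectation and so need no lower bound on the weights. Under the hypothesis of Luo et al., $\alpha_t\ge\min\{1,\alpha_l\}$. Under that hypothesis MERIT-W also satisfies (2), with $\eta$ replaced by $\alpha_u\eta$ and $\alpha_t$ by $\alpha_l/\alpha_u$.

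### 4.2 Convergence Analysis

**Notation.** Write $\bar{\mathbb E}[X_t]=\frac1T\sum_{t=1}^T\mathbb E X_t$. Throughout, either $0\le\beta_1<\sqrt{\beta_2}<1$ or $\beta_1=\beta_2=0$. This includes $(0.9,0.95)$ and every pair in the earlier theorem. Constants $C_\beta$ depend only on this pair. Define the residual

$$
\mathcal R(w)=\sum_j\big|\partial_jf(w)+\lambda w_j|\partial_jf(w)|\big| .
$$

For $\lambda=0$ it is $\|\nabla f(w)\|_1$. On the box it equals $\|\nabla f(w)\|_1+\lambda\langle w,\nabla f(w)\rangle$, which vanishes exactly at the KKT points of $f$ over the box.

**Assumption 1.** There are $\Delta,L>0$ with $f(w_1)-\inf f\le\Delta$ and $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

**Assumption 2.** The errors $\xi_t=g_t-\nabla f(w_t)$ satisfy $\mathbb E\|\xi_t\|_1\le\nu$. They may be biased or have infinite variance.

**Assumption 3 (used only in part 2).** Conditionally on the past, $\xi_{t,j}$ has mean zero and variance at most $\sigma_j^2/b$, where $b$ is the batch size. In this case we take $\nu=\|\sigma\|_1/\sqrt b$.

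**Theorem 1.** Under Assumptions 1 and 2, MERIT satisfies the following bounds.

1. Let $\eta=\sqrt{\Delta/(LT)}$ and $\tau\in(0,1]$. If $\lambda\|w_t\|_\infty\le1-\tau$ almost surely for all $t\le T$, then
$$
\bar{\mathbb E}\big[\alpha_t\|\nabla f(w_t)\|_1\big]\le\frac{C_\beta}{\tau^2}\left(\sqrt{\frac{\Delta L}{T}}+\nu+d\epsilon\right).
$$
If $\lambda=0$, the condition holds with $\tau=1$. In that case we also have, for every $\epsilon>0$,
$$
\bar{\mathbb E}\big[\alpha_t\|\nabla f(w_t)\|_2\big]\le C_\beta\left(\sqrt{\frac{\Delta L}{T}}+\nu\right).
$$

2. Let $\lambda=0$ and suppose Assumption 3 holds. Set $\theta=\min\{1,\sqrt{\Delta L/(\nu^2T)}\}$, $\beta_1=\beta_2=1-\theta$ and $\eta=\sqrt{\theta\Delta/(LT)}$. For every $b\ge1$, with an absolute constant $C$,
$$
\bar{\mathbb E}\big[\alpha_t\|\nabla f(w_t)\|_2\big]\le C\left(1+\frac\nu\epsilon\right)\left[\sqrt{\frac{\Delta L}{T}}+\left(\frac{\Delta L\|\sigma\|_1^2}{bT}\right)^{1/4}\right].
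$$

3. Let $\beta_1=\beta_2$, $\lambda>0$, $\lambda\|w_1\|_\infty\le1$ and $2\lambda\eta\le\tau\le1$. Put $H=\lambda\Delta+L/\lambda$. Then $\|w_t\|_\infty\le1/\lambda+\eta$ for all $t$, and
$$
\bar{\mathbb E}\big[\alpha_t\mathcal R(w_t)\big]\le C_\beta\left(\frac{H}{\lambda\eta T}+\tau H+\frac{L\eta+\nu}{\sqrt\tau}+\frac{d\epsilon}{\tau}\right).
$$
If $\beta_1=\beta_2=0$, the denominator $\sqrt\tau$ can be replaced by $1$.

Appendix B contains the proof.

## 5 Further Analysis

### 5.1 Comparison of Rates

The assumptions of Luo et al. imply ours with $L=(d/h)\sum_iL_i$ and $\nu=\|\sigma\|_1/\sqrt T$. Part 1 then bounds the gradient norm by $O(T^{-1/2})$, whereas (1) gives $O(T^{-1/4})$. For small $\epsilon$, part 1 also implies (1) without its logarithm, because $\|\nabla f\|_2^2\le G_\infty\|\nabla f\|_1$. When $\beta_2=0$, it keeps the earlier exponent and supplies a valid dependence on dimension.

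Part 2 with $\epsilon\ge\nu$ reaches accuracy $\delta$ using $O(\Delta L\|\sigma\|_1^2\delta^{-4})$ samples at every batch size up to $\|\sigma\|_1^2/\delta^2$.

In part 3, choose $2\lambda\eta=T^{-3/5}$ and $\tau=T^{-2/5}$. The bound is $O(HT^{-2/5})$ once $\nu\le HT^{-3/5}$ and $d\epsilon\le HT^{-4/5}$. If both momentum parameters vanish, $2\lambda\eta=\tau=T^{-1/2}$ gives $O(HT^{-1/2})$ once $\nu\le HT^{-1/2}$ and $d\epsilon\le H/T$.

### 5.2 Lower Bounds

Both exponents in part 3 are sharp, and the condition $\beta_1=\beta_2$ is necessary.

**Theorem 2.** Fix $(\beta_1,\beta_2)$. There is $\lambda_0>0$ such that each $\lambda\in(0,\lambda_0]$ admits constants $c,C>0$ with the following property. For all $T\ge2$, $\eta\in(0,1]$ and $\epsilon\in(0,\eta^{4/3}]$, there is an instance with $\Delta,L\le C$ and $\lambda\|w_1\|_\infty\le1$ on which MERIT with exact gradients has $\alpha_t=1$ throughout and

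$$
\frac1T\sum_{t=1}^T\mathcal R(w_t)\ge
\begin{cases}
cT^{-1/2},&\beta_1=\beta_2=0,\\
cT^{-2/5},&\beta_1=\beta_2>0,\\
c,&\beta_1\ne\beta_2.
\end{cases}
$$

Appendix C contains the proof.

The term $\sqrt{\Delta L/T}$ in part 1 is also sharp, by a resisting-oracle argument of the kind used by Chewi et al. (2023). Put $\gamma=\sqrt{\Delta L/T}$, $\lambda=0$ and $w_1=\mathbf 1$. Feed MERIT the constant gradient $-\gamma\mathbf 1/d$ and record its iterates. Define

$$
f(x)=\frac1d\sum_j\varphi_j(x_j),\qquad \varphi_j'(x)=-\Big(\gamma-L\min_{t\le T}|x-w_{t,j}|\Big)_+ .
$$

This function is $L$-smooth and has gap at most $T\gamma^2/L=\Delta$. It reproduces the run, along which $\alpha_t=1$ and $\|\nabla f(w_t)\|_1=\gamma$.

Finally, the factor $\alpha_t$ cannot be dropped. For $f(x)=(x+1)^2/2$, $x_1=1$ and $\eta<1$, MERIT gives $x_t=(1-\eta)^{t-1}$. The gradient then always exceeds $1$.

## 6 Conclusion

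Away from vanishing layers and from the boundary of the box, the complete MERIT optimizer attains the large-batch rate of signSGD. At the boundary, its worst-case behavior depends on the momentum parameters. Equal parameters guarantee both a max-norm bound and a KKT rate, while unequal parameters permit cycles with a residual of constant size.

## Appendix A. Limitations

Part 2 of Theorem 1 controls the Euclidean gradient norm, and its constant grows when $\epsilon\ll\nu$. We do not prove matching lower bounds for the noise terms. Theorem 2 concerns the average residual, constant learning rates, small fixed $\lambda$ and $\epsilon\le\eta^{4/3}$. Its objectives depend on the hyperparameters and the horizon. It does not exclude better rates with larger stabilizers or learning-rate schedules.

## Appendix B. Convergence Proof of Theorem 1

### B.1 Common Estimates

Write $G_t=\nabla f(w_t)$, and set $g_t=G_t=\xi_t=0$ for $t\le0$. Vector operations are entry-wise. Smoothness and (2) give

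$$
f(w_{t+1})\le f(w_t)-\eta\langle G_t,D_t\rangle+\frac{L\eta^2}{2},
\qquad
\bar{\mathbb E}\langle G_t,D_t\rangle\le\frac{\Delta}{\eta T}+\frac{L\eta}{2}. \tag{3}
$$

Applying smoothness along $-\operatorname{sign}G_1$ gives $\|G_1\|_1\le\sqrt{2L\Delta}$. By Cauchy–Schwarz,

$$
\|u_t\|_\infty\le K:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},
$$

where $\beta_1^2/\beta_2$ means $0$ if $\beta_1=0$. Equal parameters give $K=1$.

Let $p_k=(1-\beta_2)\beta_2^k$ for $k\ge0$ and $\delta_t=G_t-G_{t-1}$. Define

$$
A_t=|m_t-G_t|,\qquad S_t=\Big(\sum_kp_k(g_{t-k}-G_t)^2\Big)^{1/2},
$$

$$
Z_t=\Big(\sum_kp_k\xi_{t-k}^2\Big)^{1/2},\qquad B_t=\sum_k\beta_2^{(k+1)/2}|\delta_{t-k}| .
$$

**Lemma 1.** We have $|\sqrt{v_t}-|G_t||\le S_t\le Z_t+B_t$. With $\bar\delta=L\eta+\sqrt{2L\Delta}/T$,

$$
\bar{\mathbb E}\|A_t\|_1\le\nu+\frac{\bar\delta}{1-\beta_1},\qquad
\bar{\mathbb E}\|B_t\|_1\le\frac{2\bar\delta}{1-\beta_2},\qquad
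\bar{\mathbb E}\|Z_t\|_1\le\frac{2\nu}{\sqrt{1-\beta_2}} .
$$

Under Assumption 3, the $\nu$ in the first bound improves to $\nu\sqrt{1-\beta_1}$.

**Proof.** The pointwise bounds are triangle inequalities in $\ell_2(p)$. For the second, use $g_{t-k}-G_t=\xi_{t-k}-\sum_{l<k}\delta_{t-l}$ and $\sum_{k>l}p_k=\beta_2^{l+1}$. The same decomposition gives

$$
m_t-G_t=(1-\beta_1)\sum_k\beta_1^k\xi_{t-k}-\sum_k\beta_1^{k+1}\delta_{t-k}.
$$

Now use $\bar{\mathbb E}\|\delta_t\|_1\le\bar\delta$ and $Z_t\le\sum_k\sqrt{p_k}|\xi_{t-k}|$, and sum the geometric series. Under Assumption 3, errors at different times are orthogonal. Entry $j$ of the noise term then has second moment at most $(1-\beta_1)\sigma_j^2/b$. ∎

We omit the index $t$ in estimates that involve a single step.

### B.2 Part 1

Since $u(\sqrt v+\epsilon)=m$, we have $|G|u-G=u(|G|-\sqrt v-\epsilon)+m-G$. Hence

$$
|G_j|\,|u_j-\operatorname{sign}G_j|\le E_j:=A_j+K(S_j+\epsilon).
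$$

Put $c=\tau/(2K+2)$, and note that $\|z\|_\infty\le K+1$. Consider an entry with $G_j\ne0$.

- If $|u_j-\operatorname{sign}G_j|\le\tau/2$, then $z_j\operatorname{sign}G_j\ge\tau/2$. By (2), $G_jD_j\ge c\alpha|G_j|$.
- Otherwise $|G_j|\le2E_j/\tau$, so $G_jD_j\ge-|G_j|\ge c\alpha|G_j|-4E_j/\tau$.

Thus $c\alpha\|G\|_1\le\langle G,D\rangle+4\|E\|_1/\tau$. Equation (3), Lemma 1 and $\bar\delta\le3\sqrt{\Delta L/T}$ prove the $\ell_1$ bound.

Now let $\lambda=0$ and $Q=\langle m,D\rangle\ge0$. By (2), $\alpha\langle m,u\rangle\le\|u\|_\infty Q$. Also $\langle m,u\rangle\ge\epsilon\|u\|_2^2\ge\epsilon\|u\|_2\|u\|_\infty$. Therefore

$$
\alpha\langle m,u\rangle\le KQ,\qquad \alpha\epsilon\|u\|_2\le Q,\qquad Q\le\langle G,D\rangle+\|A\|_1. \tag{4}
$$

Combining $|G|\le A+|u|(\sqrt v+\epsilon)$ with $\sqrt v\le|m|+A+B+Z$ gives

$$
|G|\le(K+1)A+KB+|mu|+\epsilon|u|+Z|u| .
$$

For $X=\alpha\|G\|_2$, it follows from (4) that

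$$
X\le(K+1)(\|A\|_1+\|B\|_1+Q)+\alpha\|Zu\|_2. \tag{5}
$$

The last term is at most $K\|Z\|_1$. Equations (3) and (4) and Lemma 1 now give the Euclidean bound. ∎

### B.3 Part 2

If $\nu=0$, then $\theta=1$ and part 1 applies. Assume $\nu>0$. Here $K=1$.

On the event $\|Z_t\|_2\le2\nu$, (4) bounds the last term of (5) by $2\nu Q_t/\epsilon$. On its complement, $X_t\le X_t\|Z_t\|_2^2/(4\nu^2)$. In both cases,

$$
X_t\le2\|A_t\|_1+2\|B_t\|_1+2\left(1+\frac\nu\epsilon\right)Q_t+\frac{X_t\|Z_t\|_2^2}{4\nu^2}. \tag{6}
$$

We absorb the last term into the left side. Since $\alpha_t\le1$ is nonincreasing, $X_t\le X_{t-k}+L\eta k$ for $0\le k<t$. Moreover, $X_{t-k}$ is determined before $\xi_{t-k}$ is drawn, and the conditional mean of $\|\xi_{t-k}\|_2^2$ is at most $\nu^2$. Thus

$$
\mathbb E\big[X_t\|Z_t\|_2^2\big]=\sum_{k<t}p_k\mathbb E\big[X_t\|\xi_{t-k}\|_2^2\big]\le\nu^2\sum_{k<t}p_k(\mathbb EX_{t-k}+L\eta k).
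$$

The last term of (6) therefore has average at most $(\bar{\mathbb E}X_t+L\eta/\theta)/4$. This is finite because the steps are bounded. Rearranging and applying (3), (4) and Lemma 1 yields

$$
\bar{\mathbb E}X_t\le C\left(1+\frac\nu\epsilon\right)\left(\frac{\Delta}{\eta T}+\frac{L\eta}{\theta}+\frac{\sqrt{L\Delta}}{\theta T}+\nu\sqrt\theta\right).
$$

If $\theta T\ge1$, each of the four terms is at most $\sqrt{L\Delta/(\theta T)}$. If $\theta T<1$, then directly $X_t\le\sqrt{2L\Delta}+L\eta T\le3\sqrt{L\Delta/(\theta T)}$. Substituting $\theta$ finishes the proof. ∎

### B.4 Part 3

Since $|u_j|\le1$, an entry outside the box moves toward zero by at most $\eta\le1/(2\lambda)$. This proves $\|w_t\|_\infty\le1/\lambda+\eta$. Consequently $\|z_t\|_\infty\le3$. Also $\sqrt{2L\Delta}\le H$, so $\|G_t\|_1\le4H$.

We use a potential that, to first order, ignores motion near the face toward which the gradient pushes:

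$$
V_t=f(w_t)+\frac1\lambda\sum_j\psi(G_{t,j},w_{t,j}),\qquad \psi(g,x)=\big((\tau-1)|g|-\lambda xg\big)_+ .
$$

It satisfies $V_1-V_{T+1}\le\Delta+\|G_1\|_1/\lambda\le2H/\lambda$.

Put $\rho_j=1+\lambda w_j\operatorname{sign}G_j\in[-\tau/2,3]$. Then $\mathcal R(w)=\sum_j|G_j\rho_j|$ and

$$
G_jw_j+\frac{\psi(G_j,w_j)}{\lambda}=\frac{|G_j|}{\lambda}\big(\max\{\rho_j,\tau\}-1\big).
$$

For $|x|\le1/\lambda+\eta$, the function $\psi(\cdot,x)$ is $2\tau$-Lipschitz. Replacing $G_{t+1}$ by $G_t$ in $V_{t+1}$ thus costs at most $2\tau L\eta/\lambda$. Together with (3), this gives

$$
V_{t+1}-V_t\le\sum_jJ_j+3\eta\tau H, \tag{7}
$$

where

$$
J_j=\frac{|G_j|}{\lambda}\Big(\max\{\rho_j-\lambda\eta D_j\operatorname{sign}G_j,\tau\}-\max\{\rho_j,\tau\}\Big).
$$

Entries with $G_j=0$ contribute nothing. The others fall into two cases.

**Case 1: $u_j\operatorname{sign}G_j\ge1-\tau/2$.** Here $z_j\operatorname{sign}G_j\ge\rho_j-\tau/2$. If $\rho_j\le\tau/2$, both maxima equal $\tau$ and $J_j=0$. If $\rho_j>\tau/2$, then $J_j\le0$. If moreover $\rho_j\ge2\tau$, then (2) gives $J_j=-\eta|G_jD_j|\le-\eta\alpha|G_j|\rho_j/4$. So throughout this case,

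$$
J_j\le-\frac{\eta\alpha}{4}|G_j\rho_j|+\eta\tau|G_j| .
$$

**Case 2: $u_j\operatorname{sign}G_j<1-\tau/2$.** Since $J_j\le\eta|G_j|$,

$$
J_j\le-\frac{\eta\alpha}{4}|G_j\rho_j|+2\eta|G_j| .
$$

Equality of the momentum parameters gives $S_j^2=(v_j-m_j^2)+(m_j-G_j)^2$, where both summands are nonnegative. If $m_jG_j\le0$, then $|G_j|\le S_j$. Otherwise

$$
\frac\tau2<1-|u_j|=\frac{\sqrt{v_j}-|m_j|+\epsilon}{\sqrt{v_j}+\epsilon}\le\frac{S_j^2}{v_j}+\frac{\epsilon}{\sqrt{v_j}} .
$$

One of the last two terms exceeds $\tau/4$. Using $|G_j|\le\sqrt{v_j}+S_j$, we obtain in either situation

$$
|G_j|\le\frac{3S_j}{\sqrt\tau}+\frac{4\epsilon}{\tau}.
$$

If both parameters vanish, then $\sqrt{v_j}=|m_j|$, and the bound improves to $S_j+2\epsilon/\tau$.

Summing (7) over time now yields

$$
\frac14\bar{\mathbb E}[\alpha_t\mathcal R(w_t)]\le\frac{2H}{\lambda\eta T}+7\tau H+\frac{6\,\bar{\mathbb E}\|S_t\|_1}{\sqrt\tau}+\frac{8d\epsilon}{\tau}.
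$$

Lemma 1 gives $\bar{\mathbb E}\|S_t\|_1\le C_\beta(L\eta+\nu+H/T)$. Since $\sqrt\tau\ge\lambda\eta$, the contribution of $H/T$ is absorbed by the first term. ∎

## Appendix C. Proof of Theorem 2

A scalar layer with $x_t\ge1$ follows

$$
x_{t+1}=x_t-\eta\operatorname{sign}(u_t+\lambda x_t). \tag{8}
$$

We take $\lambda_0\le1/6$ small enough in terms of $(\beta_1,\beta_2)$.

### C.1 Small and Large Learning Rates

**Lemma 2.** If $\eta\le T^{-1/2}$, some instance as in Theorem 2 has average residual at least $c/(1+\eta T)$. For every $\eta\le1$, some such instance has average residual at least $c\eta$.

**Proof.** The first instance simplifies the chain of Carmon et al. (2020). Take one layer with $d=\lceil2\eta T\rceil+2$ entries, starting at $(1,0,\dots,0)$. Then $d\epsilon\le5$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. With the convention $x_0=1$, define

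$$
f(x_1,\dots,x_d)=-\frac1d\sum_{j=1}^d\Psi(x_{j-1})(2+\arctan x_j).
$$

This function is bounded by an absolute constant, and its Hessian is tridiagonal with entries $O(1/d)$. Hence $\Delta,L=O(1)$.

All partial derivatives are nonpositive and $O(1/d)$. Negative entries therefore move upward, so all entries stay at least $-1$. Whenever the first entry lies in $[1,2]$, its derivative has magnitude at least $1/(5d)$. Its value of $|u|$ is then at least a positive constant depending only on $\beta_1$. For small $\lambda_0$ it moves upward there, so it never falls below $1$ and $\alpha_t=1$.

Entry $j\ge2$ stays zero until entry $j-1$ exceeds $1/2$. It then needs more than $1/(2\eta)$ steps to exceed $1/2$ itself. So the last entry is below $1$ through time $T$. At each such time, the first entry below $1$ has derivative of magnitude at least $1/(2d)$. Thus $\mathcal R\ge(1-\lambda)/(2d)$.

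For the second instance, take a smooth, compactly supported scalar function with $f'=-1$ on $[0,K/\lambda+2]$. Under this constant gradient, $|u_t|\ge(1-\beta_1)/2>2\lambda$. A run started in $[1,2]$ therefore stays in $[1,K/\lambda+1]$. Excluding countably many starts ensures that every step has length $\eta$. Since $\mathcal R(x)=|1-\lambda x|$, any two consecutive residuals sum to at least $\lambda\eta$. ∎

### C.2 From a Scalar Cycle to a Smooth Objective

Let $t_1,t_*,n,N$ be positive integers with $N$ even, $t_1\eta\le1/2$ and $N\eta\le1/2$. Suppose

$$
I=[t_*-n,t_*+n]\subset[t_1,t_1+N-1],\qquad t_*-t_1\ne N/2 .
$$

Set $P_t=\eta(n-|t-t_*|)_+^2/n$ for $t<t_1+N$, and continue it with period $N$ on $t\ge t_1$. Note that $|P_{t+1}-P_t|\le2\eta$.

**Lemma 3.** Let $\Gamma\in[0,1]$, and let $n$ be sufficiently large in terms of $(\beta_1,\beta_2)$. Suppose scalar MERIT, fed a sequence $g_t^x$ with $|g_t^x+\Gamma+P_t|\le M_0\eta$, produces iterates $x_t\ge1$. Assume that $(x_t,g_t^x)$ has period $N$ from time $t_1$, and that $x_{t+1}=x_t-\eta$ for $t\in I$.

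Then there is an objective on three scalar layers, with $\Delta,L\le C_\beta(1+M_0)$, on which exact-gradient MERIT has first coordinate $x_t$ and its other coordinates in $[1,3]$. For $T\ge1/\eta$, its average residual is at least $\eta n^2/(16N)$.

**Proof.** *Path.* For $t\ge t_1$, put

$$
y_t=2+\eta\big(n-\operatorname{dist}(t,t_*+N\mathbb Z)\big),\qquad \tilde y_t=2+\eta\operatorname{dist}(t,t_1+N\mathbb Z).
$$

Going backward from $t_1$, let $y_t$ alternate between $y_{t_1}-\eta$ and $y_{t_1}$, and let $\tilde y_t=2-\eta(t_1-t)$. Both sequences lie in $[1,3]$ and have steps $\pm\eta$.

The points $w_t=(x_t,y_t,\tilde y_t)$ with $1\le t<t_1+N$ lie on a translate of $\eta\mathbb Z^3$, and they are distinct. Indeed, $\tilde y$ separates each time before $t_1$ from all other times. A coincidence at distinct times $s,t$ in the period would require $s+t\equiv2t_*\equiv2t_1\pmod N$, which is excluded.

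*Base function.* Put $r=n\eta$. Fix compactly supported functions $\chi,\Theta$ with Lipschitz gradients, such that $\chi(a)=a$ on $[-1,1]$, $\Theta(a,b)=ab_+^2$ on $[-1,1]^2$, and $\Theta(a,b)=0$ for $b\le0$. Define

$$
F(x,y,\tilde y)=-\Gamma\chi(x-x_{t_*})-r^2\Theta\left(\frac{x-x_{t_*}}r,\frac{y-2}r\right).
$$

Its range and smoothness constant are $O(1)$. Along the path, $\partial_xF=-\Gamma-P_t$ and $\partial_{\tilde y}F=0$. For $t<t_1+N$,

$$
a_t:=\partial_yF(w_t)=\frac{2\eta}{n}(t-t_*)(n-|t-t_*|)_+ .
$$

With $\varsigma_t=(y_t-y_{t+1})/\eta$, we have $a_t\varsigma_t\ge0$ and $|a_{t+1}-a_t|\le2\eta$ for all $t$.

*Gradients that produce the path.* Put $\mu_0=0$. Set $\mu_t=(1-\beta_1)\eta\varsigma_t/2$ for $1\le t<t_1$, and $\mu_t=a_t+\eta\varsigma_t$ for $t\ge t_1$. Define

$$
g_t^y=\frac{\mu_t-\beta_1\mu_{t-1}}{1-\beta_1},
$$

except that at $t=t_1$ we use $\mu_{t_1+N-1}$ in place of $\mu_{t_1-1}$. This sequence has period $N$ from $t_1$, and $|g_t^y-a_t|\le C_\beta\eta$.

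Its momentum equals $\mu_t$ before $t_1$. Since $a_{t_1+N-1}=0$, it differs from $\mu_t$ afterward by at most $\beta_1(3-\beta_1)\eta/2$. Also $|g^y_{t-k}|\le|a_t|+C_\beta(k+1)\eta$ and $\epsilon\le\eta$. Hence

$$
\varsigma_tm_t\ge|a_t|+\frac{1-\beta_1}{2}\eta,\qquad \sqrt{v_t}+\epsilon\le C_\beta(|a_t|+\eta).
$$

For small $\lambda_0$, this gives $\varsigma_tu_t>3\lambda$. By (8), the inputs $g_t^y$ produce exactly $y_t$. The same construction with $a_t=0$ produces $\tilde y_t$.

*Interpolation.* Let $g_t$ collect the three inputs. Then $\|g_t-\nabla F(w_t)\|_1\le C_\beta(1+M_0)\eta$. Fix a smooth map $\Xi:\mathbb R^3\to\mathbb R^3$ supported in $(-1/2,1/2)^3$ and equal to the identity near zero. Set

$$
f(w)=F(w)+\eta\sum_{t=1}^{t_1+N-1}\left\langle g_t-\nabla F(w_t),\ \Xi\left(\frac{w-w_t}{\eta}\right)\right\rangle .
$$

The added terms have disjoint supports. Their values and second derivatives are at most $C_\beta(1+M_0)$ in magnitude, which bounds $\Delta$ and $L$. Moreover $\nabla f(w_t)=g_t$ for all $t$, so MERIT follows the path.

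*Residual.* We have $\sum_{t\in I}|a_t|=\frac23\eta(n^2-1)$. For large $n$, this gives $\sum_{t\in I}|g_t^y|\ge\eta n^2/2$. Since $\lambda y_t\le1/2$, each period contributes total residual at least $\eta n^2/4$. When $T\ge1/\eta$, at least $T/(4N)$ periods are completed. ∎

It remains to construct the scalar inputs. All of them will be nonpositive. By (8), $x$ then moves up when $|u|>\lambda x$ and down when $|u|<\lambda x$.

### C.3 Equal Momentum Parameters

**Lemma 4.** Let $\beta_1=\beta_2=\beta>0$. For sufficiently small $\eta$ and all $T\ge1/\eta$, some instance as in Theorem 2 has average residual at least $c\eta^{2/3}$.

**Proof.** Put $s_0=\sqrt{p_0p_1}/8$. For $k\ge1$, let $s_k$ be the standard deviation of the sequence $(-1)^l\mathbf 1_{l\ge k}$ under the weights $(p_l)$. Since $s_k\to0$, we can choose $s_*\in(0,s_0)$ at positive distance from all $s_k$. Let $k_*$ be the finite number of indices $k\ge1$ with $s_k>s_*$.

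We will fix a large $M\ge8$ and then take $\eta$ small. Set

$$
n=\lfloor\eta^{-1/3}\rfloor,\quad \Gamma=n\eta,\quad \kappa=M/n\le\tfrac12,\quad t_1=1,\quad t_*=n+1,\quad N=2(2n+1+k_*).
$$

Let $\omega_t$ have period $N$, with $\omega_t=(-1)^t$ on $I=[1,2n+1]$ and $\omega_t=0$ on the rest of the period. Use

$$
g_t^x=-(\Gamma+P_t)(1+\kappa\omega_t),\qquad \lambda x_1=\sqrt{1-\kappa^2s_*^2}.
$$

Since $P_t\le\Gamma$, we may take $M_0=2M$. Define $\phi_t=\kappa^{-1}\sqrt{1-m_t^2/v_t}$, and recall that $v_t-m_t^2$ is the variance of $(g^x_{t-l})_{l\ge0}$ under $(p_l)$.

At a step with $\omega_t\ne0$, including $t=1$, we have $|g_t^x-g_{t-1}^x|\ge M\eta/2$. The variance is at least $p_0p_1(g_t^x-g_{t-1}^x)^2$, and $\sqrt{v_t}\le4\Gamma$. Therefore $\phi_t\ge s_0$.

Now consider the $k$-th consecutive step with $\omega_t=0$. For lags $l\le k+2n$,

$$
\frac{-g^x_{t-l}}{\Gamma+P_t}=1+\kappa\omega_{t-l}+O(l/n).
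$$

Larger lags have total weight at most $\beta^{2n}$ and bounded normalized values. Standard deviation is $1$-Lipschitz in $\ell_2(p)$, and $\sqrt{v_t}/(\Gamma+P_t)=1+O(\kappa)$. Thus, uniformly in $k$ and in the period,

$$
\phi_t=s_k+O(1/M)+o(1)\qquad(\eta\to0).
$$

We also have $\sqrt{v_t}\ge\sqrt{1-\beta}\,\Gamma/2$, $\epsilon/(\Gamma\kappa^2)\le M^{-2}$ and $N\eta/\kappa^2=O(M^{-2})$. As long as $|x_t-x_1|\le N\eta$, it follows that

$$
\frac{1-u_t^2}{\kappa^2}=\phi_t^2+O(M^{-2}),\qquad \frac{1-\lambda^2x_t^2}{\kappa^2}=s_*^2+O(M^{-2}).
$$

Choose $M$ large and then $\eta$ small, so that the total error is below $\inf_{k\ge0}|s_k^2-s_*^2|$. By induction over the steps of a period, $x$ moves down on all of $I$ and on exactly $k_*$ further steps. It moves up on the other $N/2$ steps. Hence it returns to $x_1$, and the argument repeats. Lemma 3 gives average residual at least $\eta n^2/(16N)\ge c\eta^{2/3}$. ∎

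### C.4 Unequal Momentum Parameters

**Lemma 5.** Let $\beta_1\ne\beta_2$. For sufficiently small $\eta$ and all $T\ge1/\eta$, some instance as in Theorem 2 has average residual at least $c$.

**Proof.** *A threshold.* For $q>\sqrt{\beta_2}$, feeding $q,q^2,\dots,q^s$ from zero moments gives

$$
\frac{m_s}{\sqrt{v_s}}=U_s(q):=\frac{(1-\beta_1)\sum_{l<s}(\beta_1/q)^l}{\sqrt{(1-\beta_2)\sum_{l<s}(\beta_2/q^2)^l}} .
$$

The limit as $s\to\infty$ satisfies $U_\infty(1)=1$ and

$$
U_\infty'(1)=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}\ne0 .
$$

We can therefore fix $q>\sqrt{\beta_2}$ near $1$ with

$$
U_\infty(q)>1,\qquad q^4\sqrt{\beta_2}<1,\qquad \beta_1U_\infty(q)<\sqrt{\beta_2}.
$$

Choose $s_*$ strictly between $1$ and $\min\{U_\infty(q),1+\lambda/10\}$, different from every $U_s(q)$ and $U_s(1)$. Its distance $\gamma$ from these values satisfies $0<\gamma\le s_*-1$. Fix $t_0$ such that $U_s(q)>s_*>U_s(1)$ for all $s>t_0$.

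*Input blocks.* Let $\ell\ge2t_0$ and $M\ge1$. We concatenate blocks of two types.

- A *geometric block* consists of $-M\eta q^s$ for $1\le s\le4\ell$, followed by $\ell$ zeros.
- A *plateau block* consists of $J\ge\ell$ inputs $-M\eta-P_t$, followed by $\ell$ zeros.

Each copy of $I$ will lie within the nonzero part of a plateau block, so $P_t=0$ at the end of that part.

At the last nonzero input of any block, the input $l$ steps earlier has magnitude at most $M\eta\max\{1,q^{4\ell}\}+2\eta l$. Every block therefore starts with

$$
|m|+\sqrt v\le\zeta M\eta,\qquad \zeta=C_\beta\max\{1,q^{4\ell}\}\beta_2^{\ell/2},
$$

and $\zeta\to0$ as $\ell\to\infty$.

At the $s$-th nonzero step of a block, divide $|m|$ and $\sqrt v+\epsilon$ by the magnitude of the current input. The results differ from the numerator and denominator of $U_s(q)$, or of $U_s(1)$ for a plateau, by

$$
O\left(\zeta+\frac1M+\frac{\epsilon}{\eta\min\{1,q^{4\ell}\}}\right).
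$$

These terms account for the inherited moments, the variation of $P_t$ and the stabilizer, respectively. The denominator of $U_s$ is at least $\sqrt{1-\beta_2}$. Choosing $\ell,M$ large and then $\eta$ small thus puts $|u|$ within $\gamma/2$ of the corresponding $U_s$.

A zero input multiplies $|u|$ by at most $\beta_1/\sqrt{\beta_2}$. By the choice of $q$, these parameters can also be chosen so that $|u|<1$ at every zero input.

*Leaving the box.* Start at $x_1=1/\lambda$. Feed geometric blocks until one ends with $\lambda x\ge s_*$, and let $t_1$ be the first time after that block. For small $\eta$, we have $\lambda x<s_*+\gamma/4$ throughout this phase.

Steps $t_0<s\le4\ell$ of each block are then upward, so each block gains at least $(3\ell-2t_0)\eta\ge2\ell\eta$. The distance to cover is at most $1/10$. Hence $t_1\eta\le1/4+(5\ell+1)\eta\le1/2$. Also $x_t\ge1/\lambda-5\ell\eta\ge1$ during this phase.

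*The cycle.* Let $k_1$ count the indices $s\le4\ell$ with $U_s(q)>s_*$, and let $k_2$ count all $s$ with $U_s(1)>s_*$. Put

$$
k=\left\lfloor\frac{\gamma}{36\ell\eta}\right\rfloor,\qquad N=2(kk_1+k_2),\qquad J=N-(5k+1)\ell,\qquad n=\left\lfloor\frac{k\ell}{4}\right\rfloor .
$$

Since $4\ell-t_0\le k_1\le4\ell$ and $k_2\le t_0$, we have $7k\ell\le N\le9k\ell$. Thus $J\ge k\ell$ and $N\eta\le\gamma/4$.

From time $t_1$, repeat $k$ geometric blocks followed by one plateau block. Center $I$ in the nonzero part of the first plateau block. For small $\eta$, it avoids the first $t_0$ steps of that block. Also $t_*-t_1\ge5k\ell>N/2$.

Throughout a period, $|\lambda x_t-s_*|<\gamma/2$. So $x$ moves up exactly at the nonzero inputs whose corresponding $U_s$ exceeds $s_*$. There are $kk_1+k_2=N/2$ of them. All other steps are downward, including those in $I$. The orbit is therefore periodic, and Lemma 3 applies with $\Gamma=0$ and $M_0=M\max\{1,q^{4\ell}\}$. Both $n$ and $N$ are of order $1/\eta$, so $\eta n^2/(16N)\ge c$. ∎

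### C.5 Completion of the Proof

If $\beta_1=\beta_2=0$, use the first instance of Lemma 2 when $\eta\le T^{-1/2}$, and the second otherwise.

In the remaining cases, let $\eta_0$ be the smallness threshold of Lemma 4 or Lemma 5. For $\eta>\eta_0$, the second instance of Lemma 2 gives a constant residual. Suppose $\eta\le\eta_0$.

- If $\beta_1=\beta_2>0$, use the first instance of Lemma 2 when $\eta\le T^{-3/5}$, and Lemma 4 otherwise. Both give at least $cT^{-2/5}$.
- If $\beta_1\ne\beta_2$, use the first instance of Lemma 2 when $\eta\le1/T$, and Lemma 5 otherwise. Both give at least $c$. ∎
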